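# Variation with respect to periodic perceptrons and its dependence on the arithmetic of jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

One-hidden-layer networks approximate functions of finite variation with respect to their hidden units at a dimension-independent rate. All monotone sigmoidal perceptrons define the same space of such functions. We ask how this space depends on a periodic activation function. For any two piecewise continuously differentiable periodic activations, we give a necessary and sufficient condition for one space to contain the other. The condition involves only cancellation of jumps on cosets of certain subgroups of $\mathbb R/\mathbb Z$ and the associated Dehn invariants. The square wave gives the largest space, and a rectangular pulse wave gives the same space exactly when its duty cycle is rational. For irrational $\theta$, the space for duty cycle $\theta$ contains the space for duty cycle $\tau$ exactly when $\tau\in\mathbb Z\theta+\mathbb Z$.

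**Keywords:** one-hidden-layer perceptron networks, periodic activation functions, variation spaces, square waves, Dehn invariant, Wiener algebra

## 1 Introduction

The estimates of Jones [9] and Barron [1] showed that networks with $n$ hidden units can achieve errors of order $n^{-1/2}$ in any number of variables. These estimates apply to functions of finite *variation* with respect to the hidden units, that is, to limits of networks whose output weights have bounded absolute sum. Two types of units can therefore be compared through their spaces of functions of finite variation.

All nondecreasing sigmoidals give the same variation as the Heaviside function (see [12], [13]). Kůrková and Sanguineti [13] also considered two periodic activations, the cosine and the square wave, and showed that linear methods cannot approximate the corresponding unit balls to arbitrary accuracy. They did not compare periodic activations with each other. Any nonconstant periodic activation can reproduce the cosine, a fact used for approximation by Mhaskar and Micchelli [14] and by Siegel and Xu [18]. For Lipschitz activations and weighted norms, Heeringa, Spek, Schwenninger and Brune [8] obtained embeddings from integral representations of one activation by another. To our knowledge, no criterion was known for one discontinuous periodic activation to have such a representation by another.

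In this paper, we ask when networks with one periodic activation can replace networks with another while the absolute sum of the output weights grows by only a bounded factor. We answer this for all piecewise continuously differentiable activations (Theorem 5.1). The answer does not depend on the number of variables, and it is not determined by smoothness. Two-valued activations with two jumps per period already give a continuum of different spaces. Three-valued activations give a continuum of pairwise incomparable spaces even when the positions of their jumps are fixed.

Several ingredients have predecessors. Our criterion for pulses coincides with Kesten's criterion [11] for intervals of bounded discrepancy. Cancellation of jumps on cosets of a cyclic group is Oren's condition [15] for bounded ergodic sums of step functions. The tensor invariants are modelled on those of Dehn [5]. The dyadic division in Section 3.2 follows an idea from the comparison theory of moduli of continuity of Boman and Shapiro [3], [2], and its hypothesis resembles that of Whitney's theorem on ideals [20]. Systems of dilates of a periodic function in $\mathcal L_2$, without translates or a bound on the absolute sum of coefficients, were studied by Hedenmalm, Lindqvist and Seip [7].

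Section 2 introduces notation and the arithmetic condition. Section 3 reduces the problem to membership in an ideal of a Wiener algebra and proves a division result. Section 4 shows that the condition is necessary and sufficient for this membership. Section 5 applies these results to perceptron networks, and Section 6 discusses their scope.

## 2 Preliminaries

### 2.1 Variation with respect to periodic perceptrons

We write $e(t)=e^{2\pi it}$. By a *wave* we mean a nonconstant, right-continuous function $\phi:\mathbb R\to\mathbb R$ with period 1 that is piecewise $C^1$. Thus a period splits into finitely many intervals, on each of which $\phi$ extends to a $C^1$ function on the closure. The Fourier coefficients of $\phi$ are denoted by $\hat\phi(k)$, and we put $\hat\phi=0$ off the integers.

The *pulse wave* $\rho_\theta$ with *duty cycle* $\theta\in(0,1)$ equals 1 on $[0,\theta)$ and 0 on $[\theta,1)$. The *square wave* is $\xi=2\rho_{1/2}-1$.

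In $\mathcal L_2([0,1]^d)$ let
$$P_d(\phi)=\{\mathbf x\mapsto\phi(\mathbf v\cdot\mathbf x+b);\ \mathbf v\in\mathbb R^d,\ b\in\mathbb R\}.$$
The *variation* $\|\cdot\|_{P_d(\phi)}$ is the Minkowski functional of the closed convex hull of $\pm P_d(\phi)$. The functions of finite variation form a Banach space $\mathcal V_d(\phi)$, continuously embedded in $\mathcal L_2$ [19]. Let $span_nP_d(\phi)$ denote the set of linear combinations of at most $n$ perceptrons. The Jones–Barron estimate [13, Theorem 3.4] gives
$$\|f-span_nP_d(\phi)\|_2\le \|\phi\|_\infty\|f\|_{P_d(\phi)}\,n^{-1/2}.\tag{2.1}$$

### 2.2 Characters and the Wiener algebra

We regard $\mathbb T=\mathbb R/\mathbb Z$ as a *discrete* group. A group is *divisible* if multiplication by each positive integer maps it onto itself. We use three standard facts about abelian groups [6, Chapter IV].

- A homomorphism from a subgroup into a divisible group extends to the whole group.
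- If $W,L$ are subgroups of $\mathbb T$, $W$ is divisible and $W\cap L=0$, then $\mathbb T=W\oplus W'$ for some divisible $W'\supseteq L$.
- Every divisible group containing $\Gamma$ contains a *divisible hull* $H$ of $\Gamma$. This is a divisible group containing $\Gamma$ such that $H/\Gamma$ is a torsion group, and it is torsion-free when $\Gamma$ is.

Let $X$ be the compact group of all homomorphisms from $\mathbb T$ to the unit circle, with pointwise convergence. It contains the characters $\chi_k(t)=e(-kt)$, $k\in\mathbb Z$. It also contains $e(a)$ for every additive function $a:\mathbb T\to\mathbb R$. Every such $a$ vanishes on $\mathbb Q/\mathbb Z$.

If $\chi(1/m)=1$, the formula $\chi^{1/m}(mt)=\chi(t)$ defines the unique $m$-th *root* of $\chi$. For a positive rational $r=q/m$ in lowest terms, we put $\chi^r=(\chi^{1/m})^q$ when this root exists. In that case $(\chi e(a))^r=\chi^re(ra)$. Let $\Gamma_\chi$ be the intersection of the kernels of all roots of $\chi$.

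**Lemma 2.1** *Let $\chi\in X$.*

*(i) $\Gamma_\eta=\Gamma_\chi$ for each root $\eta$ of $\chi$. Given finitely many cosets of $\Gamma_\chi$, some root takes distinct values on them.*

*(ii) For each $t\in\mathbb T$, the set $\{\zeta\in X;\ t\in\Gamma_\zeta\}$ is closed.*

*(iii) $\Gamma_\chi$ is the largest divisible subgroup on which $\chi$ is trivial.*

*(iv) For a prime $p$, $1/p\in\Gamma_\chi$ if and only if all roots $\chi^{1/p^j}$ exist. In that case $\Gamma_\chi$ contains every $1/p^j$.*

**Proof.** The orders $m$ of existing roots are closed under least common multiples, and the kernels decrease when $m$ is replaced by a multiple. This gives (i). Each root is continuous on an open and closed subset of $X$, which gives (ii).

If $\chi$ is trivial on a divisible group, so are its roots. For (iii) it remains to divide $t\in\Gamma_\chi$ by a prime $p$ within $\Gamma_\chi$. If all $\chi^{1/p^j}$ exist, any solution of $pt'=t$ satisfies $\chi^{1/m}(t')=\chi^{1/(mp)}(t)=1$ for every root. Otherwise some root $\eta$ has $\eta(1/p)\ne1$, and we can choose the solution with $\eta(t')=1$. Every root $\eta^{1/m}$ then has $p\nmid m$. Its value at $t'$ is both a $p$-th and an $m$-th root of unity, so it is 1.

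Finally, a divisible subgroup containing $1/p$ contains the divisible group generated by all $1/p^j$. So (iv) follows from (iii). ∎

The *Wiener algebra* $A$ consists of the functions $E(\chi)=\sum_tc_t\chi(t)$ on $X$ with $\|E\|_A=\sum_t|c_t|<\infty$. It has the following properties (see [17] and [10, Chapter VIII]).

**(W1)** For disjoint closed subsets of $X$, some element of $A$ equals 1 near the first and 0 near the second.

**(W2)** An ideal of $A$, closed or not, contains every element that vanishes near its set of common zeros. In particular, an ideal without common zeros is $A$.

For a positive rational $r$, put $E_r(\chi)=E(\chi^r)$ if $\chi^r$ exists, and $E_r(\chi)=0$ otherwise. Then $E_r\in A$, since the operation with $r=1/m$ replaces $\chi(t)$ by $\frac1m\sum_{mt'=t}\chi(t')$.

### 2.3 Dehn invariants and critical subgroups

The jumps $J_\phi(t)=\phi(t+)-\phi(t-)$ of a wave form a finitely supported function on $\mathbb T$. A subgroup $\Gamma\subseteq\mathbb T$ *balances* $\phi$ if $\sum_{t\in C}J_\phi(t)=0$ for every coset $C$ of $\Gamma$. In that case, let $D_\Gamma(\phi)$ be the real linear span of the *Dehn invariants*
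$$\sum_{t\in C}J_\phi(t)\otimes t\ \in\ \mathbb R\otimes_{\mathbb Z}\mathbb T,\qquad C\in\mathbb T/\Gamma .$$
The linear functionals on $\mathbb R\otimes_{\mathbb Z}\mathbb T$ are the maps $c\otimes t\mapsto c\,a(t)$ with $a$ additive. Thus $a$ annihilates $D_\Gamma(\phi)$ exactly when $\sum_{t\in C}J_\phi(t)a(t)=0$ for all $C$.

The *critical subgroups* of $\phi$ are those obtained by finitely many applications of the following rules.

**(C1)** A torsion-free subgroup that balances $\phi$ is critical.

**(C2)** A subgroup containing a critical subgroup is critical.

**(C3)** If $\Gamma'$ is critical, $\Gamma\subseteq\Gamma'$ balances $\phi$, and $\Gamma'/\Gamma$ is torsion-free, then $\Gamma$ is critical.

Every critical subgroup balances $\phi$. Our condition on a pair of waves $\phi,\psi$ is the following.

**(J)** *Every divisible critical subgroup $\Gamma$ of $\phi$ balances $\psi$ and satisfies $D_\Gamma(\psi)\subseteq D_\Gamma(\phi)$.*

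Until Section 5, the waves $\phi,\psi$ are fixed and "critical" refers to $\phi$. We put
$$F(\chi)=\sum_tJ_\phi(t)\chi(t),\qquad G(\chi)=\sum_tJ_\psi(t)\chi(t),$$
and let $\Delta$ be the group generated by the jump points of both waves. Each rule remains valid after intersecting the groups with $\Delta$. Hence $\Gamma$ is critical if and only if $\Gamma\cap\Delta$ can be obtained by applying the rules to subgroups of $\Delta$ only.

## 3 Superpositions of dilates and translates

### 3.1 Reduction to an ideal

Let $K_\phi$ be the weak\*-closed absolutely convex hull of the functions $t\mapsto\phi(vt+b)$ in complex $\mathcal L_\infty(\mathbb R)$. Its Minkowski functional $\|\cdot\|_\phi$ is invariant under invertible affine changes of $t$. Taking real parts shows that real coefficients suffice for real functions.

**Proposition 3.1** *For every $d$, $\ \sup_{h\in P_d(\psi)}\|h\|_{P_d(\phi)}=\|\psi\|_\phi$.*

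**Proof.** For $\mathbf v\ne0$, the map $g\mapsto g(\mathbf v\cdot\mathbf x+b)$ is continuous from the weak\* topology to the weak topology of $\mathcal L_2([0,1]^d)$. Closed convex sets are weakly closed, so $\|\psi(\mathbf v\cdot\mathbf x+b)\|_{P_d(\phi)}\le\|\psi\|_\phi$. The case $\mathbf v=0$ follows by right-continuity.

Conversely, let the supremum be $c<\infty$. Approximate $\psi(2Tx_1-T)$ within $1/T$ by a $\phi$-network whose output weights have absolute sum at most $c$. Average over $x_2,\dots,x_d$ and substitute $t=2Tx_1-T$. This gives $g_T\in cK_\phi$ with $\int_{-T}^T|g_T-\psi|^2\le2/T$. The $g_T$ are uniformly bounded, so they converge weak\* to $\psi$ as $T\to\infty$. ∎

For $E\in A$ define
$$S[E](t)=\sum_{k\ne0}\frac{E(\chi_k)}{2\pi ik}e(kt),\qquad \nu(E)=\|S[E]\|_\phi,\qquad I=\{E\in A;\ \nu(E)<\infty\}.$$
Here $S[1]$ is the sawtooth equal to $\frac12-t$ on $(0,1)$. Multiplying $E$ by $\chi(t_0)$ translates $S[E]$ by $t_0$.

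**Proposition 3.2** *The following hold.*

*(i) $I$ is an ideal, and $\nu(E'E)\le\|E'\|_A\,\nu(E)$ for $E\in I$, $E'\in A$.*

*(ii) $\nu(E_r)\le r\,\nu(E)$ for every positive rational $r$.*

*(iii) If $E^{(n)}(\chi_k)\to E(\chi_k)$ for every $k\ne0$, then $\nu(E)\le\sup_n\nu(E^{(n)})$.*

*(iv) $F\in I$. Moreover, $\|\psi\|_\phi<\infty$ if and only if $G\in I$.*

**Proof.** Translation invariance gives (i). For positive integers $m,q$,
$$S[E_{1/m}](t)=\tfrac1mS[E](mt),\qquad S[E_q](t)=\sum_{j=0}^{q-1}S[E]\big(\tfrac{t+j}q\big),$$
which gives (ii). Uniformly bounded 1-periodic functions with convergent Fourier coefficients converge weak\*, which gives (iii).

Choose $j\ne0$ with $\hat\phi(j)\ne0$. The identity $\hat\phi(j)e(jt)=\int_0^1\phi(t+b)e(-jb)\,db$, as in [18], bounds $\|e(kt)\|_\phi$ uniformly in $k\neq0$. Constants also have finite norm, and hence so does every absolutely convergent Fourier series. The functions $\phi-S[F]$ and $\psi-S[G]$ are continuous and piecewise $C^1$, so their Fourier series converge absolutely. This gives (iv). ∎

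### 3.2 Division by dilates of trigonometric polynomials

The first lemma isolates part of an exponential sum using finitely many of its dilates.

**Lemma 3.3** *Let $w_1,\dots,w_n$ be complex-valued functions, with the indices partitioned into blocks. Let $R$ be the product of $w_i-w_j$ over ordered pairs from different blocks. For each block $C$ there are polynomials $b_0,\dots,b_{n-1}$ in the $w_j$ such that, for all scalars $c_j$ and integers $q\ge1$,*
$$R\sum_{j\in C}c_jw_j^q=\sum_{l=0}^{n-1}b_l\sum_{j=1}^nc_jw_j^{q+l}.$$

**Proof.** The resultant of $P(z)=\prod_{j\in C}(z-w_j)$ and $Q(z)=\prod_{j\notin C}(z-w_j)$ divides $R$. So $R=UP+U'Q$ for polynomials $U,U'$ in $z,w_1,\dots,w_n$ with $\deg_zU'<\deg_zP$. The polynomial $U'Q=\sum_lb_lz^l$ equals $R$ at $w_j$ for $j\in C$, and equals 0 at the other $w_j$. ∎

Let $B$ be the algebra of Fourier transforms of finite complex measures on $\mathbb R^s$, normed by the total variation of the measure. It contains $C_c^\infty(\mathbb R^s)$, and its norm is invariant under invertible linear substitutions. Let $\mathcal F$ be a finite family of finite sums $f(u)=\sum_jc_je(\ell_j\cdot u)$ with real $c_j$ and $\ell_j\in\mathbb R^s$. The functions
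$$\sum_{f\in\mathcal F}\sum_{q=1}^\infty b_{f,q}(u)f(qu),\qquad \sum_{f,q}q\|b_{f,q}\|_B<\infty,$$
normed by the infimum of the second sum, form a Banach space $M(\mathcal F)$. It is a $B$-module, and convergence in it implies uniform convergence.

Given $u$, group the terms of each $f$ according to the value of $\ell_j\cdot u$. Call $u$ *null* if $\sum c_j=0$ in every group. Call $g\in C^\infty(\mathbb R^s)$ *admissible* if the following hold at every null $u$:

- $g(u)=0$;
- $\partial_yg(u)=0$ for every $y\in\mathbb R^s$ such that $\sum c_j\,\ell_j\cdot y=0$ in every group.

Admissible functions form an ideal of $C^\infty(\mathbb R^s)$ that contains $\mathcal F$.

**Proposition 3.4** *Every admissible function $g$ agrees near 0 with an element of $M(\mathcal F)$.*

**Proof.** Consider all differences $\ell_i-\ell_j$ of frequencies belonging to the same $f$. Let $V$ be their span, and let $O$ be the open set on which $|(\ell_i-\ell_j)\cdot u|<1$ for all of them. We prove the assertion near every $u_0\in O$, by induction on $\dim V$.

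*Case 1: $u_0\notin V^\perp$.* Split each $f$ into its groups at $u_0$, and let $\mathcal F'$ be the family of the resulting sums. Its differences span a proper subspace of $V$, and its open set contains $O$. Apply Lemma 3.3 to each $f$, with $w_j=e(\ell_j\cdot u)$, and multiply the resulting factors. This gives a trigonometric polynomial $R$ with $R\,M(\mathcal F')\subseteq M(\mathcal F)$. Since $u_0\in O$, we have $R(u_0)\ne0$.

For $u$ near $u_0$, the groups at $u$ are the same for $\mathcal F$ and $\mathcal F'$. So $\gamma g/R$ is admissible for $\mathcal F'$ when $\gamma$ is a smooth cutoff of small support that equals 1 near $u_0$. Apply the induction hypothesis to this function and multiply by $R$.

*Case 2: $u_0\in V^\perp$.* Multiplying $f$ by $e(-\ell_1\cdot u)$ changes neither $M(\mathcal F)$ nor admissibility. Writing $u=(x,z)\in V\times V^\perp$, we may therefore assume that each $f$ depends only on $x$. If some $f(0)\ne0$, we divide $g$ by $f$ near $u_0$ and are done. Otherwise every point $(0,z)$ is null, so $g(0,z)=0$. This also settles the case $V=0$.

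The gradient $\nabla g(0,z)$ annihilates every real vector annihilated by all $\nabla f(0)$. Since the vectors $\nabla f(0)$ are purely imaginary, it lies in their complex span. So $\nabla g(0,z)=\sum_fb_f(z)\nabla f(0)$ with smooth $b_f$. It suffices to treat the admissible function
$$g_1(x,z)=g(x,z)-\sum_fb_f(z)f(x),$$
which vanishes together with its gradient at $x=0$.

Take $\varepsilon>0$ with $\{|x|\le\varepsilon\}\subset O$. Choose a smooth $\beta$ supported in $\varepsilon/4\le|x|\le\varepsilon$ with $\sum_{i\ge0}\beta(2^ix)=1$ for $0<|x|\le\varepsilon/2$. Choose $\gamma\in C_c^\infty(V^\perp)$ equal to 1 near $u_0$, and set
$$h_i(x,z)=\beta(x)\gamma(z)\,g_1(2^{-i}x,z).$$
Scaling $x$ does not change the groups, and the condition on $y$ involves only its component in $V$. Hence each $h_i$ is admissible. All $h_i$ are supported in one compact set $K\subset O\setminus V^\perp$. By Taylor's formula, the sequence $4^ih_i$ is bounded in $C^\infty$.

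By Case 1 and a partition of unity, $M(\mathcal F)$ contains the Fréchet space of admissible functions supported in $K$. The inclusion is continuous by the closed graph theorem, so $\|h_i\|_M\le c\,4^{-i}$. Substituting $2^ix$ for $x$ replaces $f(qu)$ by $f(2^iqu)$ and preserves norms in $B$. Thus
$$\|h_i(2^ix,z)\|_M\le c\,2^{-i}.$$
The series $\sum_ih_i(2^ix,z)$ converges in $M(\mathcal F)$ and equals $g_1$ near $u_0$. ∎

## 4 Conditions for finite variation

### 4.1 Necessity

In this subsection we assume that $\|\psi\|_\phi<\infty$. We first obtain an inequality between $F$ and $G$ at special characters, and then extend it along the rules (C1)–(C3).

**Lemma 4.1** *There are numbers $\mu_r\ge0$, indexed by the positive rationals and with finite sum, such that*
$$|G(\chi)|\le\sum_r\frac{\mu_r}{r}\,|F_r(\chi)|\tag{4.1}$$
*whenever $\chi$ agrees on $\mathbb Q/\mathbb Z$ with $\chi_n$ for some positive integer $n$.*

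**Proof.** The weak\* closure $\Omega$ of $\{\pm\phi(vt+b)\}$ is compact and metrizable. It contains the compact sets $\Omega_r=\{\pm\phi(\pm t/r+b);\ b\in\mathbb R\}$ for real $r>0$. These sets are disjoint, since their members have different least periods. The other members of $\Omega$ arise from $|v|\to\infty$ or $v\to0$. They are constants or step functions with a single jump.

Every point in the closed convex hull of a compact set is the barycenter of a probability measure on that set [16, Proposition 1.2]. So $\psi=\int_\Omega g\,d\mu(g)$ in the weak\* sense, for a finite positive measure $\mu$. For a positive integer $k$, the means $\frac1{2T}\int_{-T}^Tg(t)e(-kt)\,dt$ converge boundedly on $\Omega$. Their limit has modulus $|\hat\phi(rk)|$ on $\Omega_r$ and vanishes elsewhere. With $\mu_r=\mu(\Omega_r)$ we obtain
$$|\hat\psi(k)|\le\sum_{r\in\mathbb Q,\ r>0}\mu_r|\hat\phi(rk)|.$$

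Integration by parts gives $2\pi ik\hat\phi(k)=F(\chi_k)+o(1)$ and $2\pi ik\hat\psi(k)=G(\chi_k)+o(1)$. In particular, $c_0=\sup_k|k\hat\phi(k)|$ is finite. Let $\sigma_m$ be the sum of $\mu_r$ over those $r$ for which $nr$ has denominator $m$ in lowest terms. For such $r$ we have $1/r\le nm$. Taking $k=nj$ gives
$$|nj\,\hat\psi(nj)|\le\sum_{nr\in\mathbb Z}\frac{\mu_r}r\,|nrj\,\hat\phi(nrj)|+c_0n\,\kappa(j),\qquad \kappa(j)=\sum_{m\mid j,\ m>1}m\sigma_m.\tag{4.2}$$

Restrict $j$ to the progression $j\equiv1\pmod{Q!}$. Each divisor $m>1$ of such a $j$ exceeds $Q$ and is coprime to $Q!$. So the sum of $\kappa(j)$ over the terms $j\le T$ is at most
$$\sum_{Q<m\le T}m\sigma_m\Big(\frac T{m\,Q!}+1\Big)\le\frac T{Q!}\sum_{m>Q}\sigma_m+o(T).$$
The upper mean of $\kappa$ on the progression therefore tends to 0 as $Q\to\infty$.

The character $\eta=\chi^{1/n}$ agrees with $\chi_1$ on $\mathbb Q/\mathbb Z$. Write $\Delta$ as the direct sum of a finite group and a free group with basis $\theta_1,\dots,\theta_s$. For large $Q$, all $\chi_j$ in the progression agree with $\eta$ on the finite group. The numbers $1,\theta_1,\dots,\theta_s$ are rationally independent, so by Weyl's theorem $(j\theta_1,\dots,j\theta_s)$ is equidistributed modulo 1 along the progression.

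Hence the $j$ for which $\chi_j|_\Delta$ lies in a given neighbourhood of $\eta|_\Delta$ have relative lower density at least some positive number independent of $Q$. For large $Q$, Markov's inequality shows that infinitely many of them have small $\kappa(j)$. We can thus choose $j\to\infty$ so that $\chi_j\to\eta$ on $\Delta$ and $\kappa(j)\to0$. Since $\chi^r$ exists exactly when $nr\in\mathbb Z$, dominated convergence in (4.2) gives (4.1). ∎

**Lemma 4.2** *If $\Gamma$ is critical, then (4.1) holds at $\chi e(a)$ for every additive $a$ and every $\chi$ with $\Gamma_\chi\supseteq\Gamma$.*

**Proof.** Let $H$ be a divisible subgroup that balances $\phi$, and let $H^\perp$ be the set of characters trivial on it. For $\chi\in H^\perp$, every existing $\chi^r$ lies in $H^\perp$, so $F_r(\chi)=0$. Hence
$$|F_r(\chi e(a))|\le2\pi r\sum_t|J_\phi(t)a(t)|.\tag{4.3}$$
For fixed $a$, the series in (4.1) at $\chi e(a)$ thus converges uniformly in $\chi\in H^\perp$. So the set of $\chi\in H^\perp$ for which the inequality holds at $\chi e(a)$ is closed.

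We may assume that $\Gamma$ is obtained by applying the rules inside $\Delta$, and we use induction on the number of steps. Rule (C2) is immediate. For the other rules, fix $\chi$ and a divisible hull $H$ of $\Gamma$ in $\Gamma_\chi$.

For (C1), $H$ is torsion-free, so $\mathbb T=\mathbb Q/\mathbb Z\oplus W'$ with $W'\supseteq H$. Consider the characters equal to $\chi$ on $W'$ and to some $\chi_n$, $n\ge1$, on $\mathbb Q/\mathbb Z$. They lie in $H^\perp$ and have $\chi$ in their closure. Lemma 4.1 applies to their products with $e(a)$.

For (C3), $\Gamma'$ is finitely generated, so $\Gamma'=\Gamma\oplus L$ with $L$ free. Each element of $W=H+\mathbb Q/\mathbb Z$ has a positive multiple in $\Gamma$, so $W\cap L=0$. Write $\mathbb T=W\oplus W'$ with $W'\supseteq L$. Then $W'$ is divisible and torsion-free.

Let $\chi'$ equal $\chi$ on $W$ and 1 on $W'$. We have $\Gamma_{\chi'}\supseteq H+W'\supseteq\Gamma'$. By the induction hypothesis, (4.1) holds at $\chi'e(b)e(a)$ for all additive $b$. Any finitely generated subgroup of $W'$ is free, so $\chi$ agrees on it with $e(b)$ for some additive $b$ vanishing on $W$. Thus $\chi$ is a limit of characters $\chi'e(b)\in H^\perp$. ∎

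**Proposition 4.3** *If $\|\psi\|_\phi<\infty$, then (J) holds.*

**Proof.** Let $\Gamma$ be divisible and critical. For $\chi\in\Gamma^\perp$ all $F_r(\chi)$ vanish, so Lemma 4.2 gives $G(\chi)=0$. By uniqueness of Fourier coefficients on the dual group of $\mathbb T/\Gamma$, the group $\Gamma$ balances $\psi$.

Let $a$ annihilate $D_\Gamma(\phi)$. Apply (4.1) at $\chi e(\varepsilon a)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Whenever $\chi^r$ exists,
$$\frac{F_r(\chi e(\varepsilon a))}{\varepsilon r}\to2\pi i\sum_tJ_\phi(t)a(t)\chi^r(t)=0,$$
because $\chi^r$ is constant on cosets of $\Gamma$. By (4.3) the convergence is dominated. Hence $\sum_tJ_\psi(t)a(t)\chi(t)=0$ for all $\chi\in\Gamma^\perp$, and $a$ annihilates $D_\Gamma(\psi)$. ∎

### 4.2 Sufficiency

We first locate the common zeros of the ideal $I$.

**Lemma 4.4** *If $\chi$ is a common zero of $I$, then $\Gamma_\chi$ is critical.*

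**Proof.** Let $Y$ be the set of common zeros, and let $Y_c$ consist of those $\chi\in Y$ for which $\Gamma_\chi$ is critical. By Proposition 3.2(ii), $Y$ contains all roots and positive powers of its elements.

For $\chi\in Y$, choose a root $\eta$ that separates the cosets of $\Gamma_\chi$ containing jump points. The equations $F(\eta^q)=0$, $q\ge1$, form a Vandermonde system for the sums of the jumps on these cosets. So $\Gamma_\chi$ balances $\phi$. The same is true of the subgroup $L_\chi$ generated by those differences of jump points of $\phi$ that lie in $\Gamma_\chi$.

*Step 1: $Y_c$ is closed.* Only finitely many groups $L$, including $0$, are generated by sets of differences of jump points. Let $\bar L$ consist of the elements of $\Delta$ with a positive multiple in $L$. Each quotient $\bar L/L$ is finite. Fix $N\ge1$ with $N\bar L\subseteq L$ for all these $L$. Since $\Delta/\bar L$ is torsion-free, (C3) applied to $\Gamma\cap\Delta$ gives:
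$$\text{if $\Gamma$ is critical and $L\subseteq\Gamma$ balances $\phi$, then $\Gamma\cap\bar L$ is critical.}\tag{4.4}$$
Thus for $\chi\in Y$, the group $\Gamma_\chi$ is critical exactly when it contains one of the finitely many critical groups lying between some $L$ and $\bar L$. Now apply Lemma 2.1(ii).

Suppose that $Y\ne Y_c$. Let $\Pi(\chi)$ be the set of primes $p\mid N$ with $1/p\in\Gamma_\chi$. Choose $\chi^*\in Y\setminus Y_c$ for which $\Pi=\Pi(\chi^*)$ is minimal under inclusion. The set $\Pi$ is nonempty, since otherwise $\Gamma_{\chi^*}\cap\Delta$ would be torsion-free and hence critical. Put
$$U=\{\chi;\ \chi(1/p)\ne1\text{ for all primes }p\mid N,\ p\notin\Pi\},\qquad Y'=(Y\cap U)\setminus Y_c.$$
The set $U$ is open and closed, so $Y\setminus Y'$ is closed. By Lemma 2.1(i) and (iv), $Y'$ contains a root of $\chi^*$. By minimality, $\Pi(\chi)=\Pi$ throughout $Y'$.

*Step 2: $Y'$ is closed.* Let a net $\chi'$ in $Y'$ converge to $\chi$. Then $\chi\in Y\cap U$. Passing to a subnet, we may assume that $L_{\chi'}=L$ is constant, and then $L\subseteq\Gamma_\chi$. Write $N=N_1N_2$, where $N_1$ contains the prime factors from $\Pi$ and $N_2$ the others.

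Let $t\in\Gamma_\chi\cap\bar L$. The divisible group $\Gamma_{\chi'}$ contains $Nt$ and $1/N_1$, so it contains $N_2t$. Thus $\chi'(t)$ is an $N_2$-th root of unity. It tends to 1, so it eventually equals 1. Since $\chi'\in U$, every root $(\chi')^{1/m}$ has $m$ coprime to $N_2$. Its value at $t$ is then both an $m$-th and an $N_2$-th root of unity. So eventually $t\in\Gamma_{\chi'}$.

The group $\Gamma_\chi\cap\bar L$ is finitely generated, so it is eventually contained in $\Gamma_{\chi'}$. It is therefore not critical. By (4.4), $\chi\notin Y_c$.

*Step 3: a contraction.* By (W1), some $E\in A$ equals 1 near $Y'$ and 0 near $Y\setminus Y'$. Let $m>\|E\|_A$ be a power of a prime in $\Pi$. The map $\chi\mapsto\chi^{1/m}$ takes $Y'$ into itself, so $E_{1/m}=1$ near $Y'$.

Define a linear operator on $A$ by $\Theta E'=E\cdot E'_{1/m}$. Then $R=E-\Theta E$ vanishes near $Y$, and $R\in I$ by (W2). With $\lambda=\|E\|_A/m<1$, Proposition 3.2 gives
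$$\nu(E-\Theta^nE)\le\sum_{i<n}\nu(\Theta^iR)\le\frac{\nu(R)}{1-\lambda}.$$
But $(\Theta^nE)(\chi_k)=0$ unless $m^n$ divides $k$. Proposition 3.2(iii) now shows that $E\in I$. This is impossible, since $E=1$ on the nonempty set $Y'\subseteq Y$. ∎

**Proposition 4.5** *If (J) holds, then $\|\psi\|_\phi<\infty$.*

**Proof.** By Proposition 3.2(iv) and (W2), it suffices to show that the ideal $\{E\in A;\ EG\in I\}$ has no common zero. This ideal contains $I$. By Lemma 4.4, we need only consider $\chi$ for which the divisible group $\Gamma=\Gamma_\chi$ is critical.

Let $C$ range over the cosets of $\Gamma$ that contain a jump point of either wave, and fix $t_C\in C\cap\Delta$. Choose a root $\eta=\chi^{1/m}$ that separates these cosets. Write $\Gamma\cap\Delta$ as the direct sum of a finite group $\Gamma_0$ and a free group with basis $\theta_1,\dots,\theta_s$. Let $\ell:\Gamma\cap\Delta\to\mathbb Z^s$ give the coordinates of the free component. Put
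$$f_C(u)=\sum_{t\in C}J_\phi(t)\,e(\ell(t-t_C)\cdot u),\qquad g_C(u)=\sum_{t\in C}J_\psi(t)\,e(m\,\ell(t-t_C)\cdot u),$$
where the sums run over jump points.

We check that each $g_C$ is admissible for the family $\mathcal F$ of all $f_C$. For $u\in\mathbb R^s$, extend $t\mapsto\ell(t)\cdot u$ to an additive function $a_u$ on $\mathbb T$. The group $H=\Gamma\cap\ker a_u$ is divisible, and $\Gamma/H$ is torsion-free. The groups of terms at $u$ correspond to the cosets of $H$.

If $u$ is null, then $H$ balances $\phi$ and is critical by (C3). By (J) it balances $\psi$, so $g_C(u)=0$. The condition on $y$ in the definition of admissibility says that $a_y$ annihilates $D_H(\phi)$. By (J) it then annihilates $D_H(\psi)$, which gives $\partial_yg_C(u)=0$.

By Proposition 3.4 there is a smooth $\gamma$, compactly supported in $(-\frac12,\frac12)^s$ and with $\gamma(0)=1$, such that for every $C$
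$$\gamma(u)g_C(u)=\sum_{C',q}\gamma(u)\,b_{C,C',q}(u)\,f_{C'}(qu),\qquad\sum_{C',q}q\|b_{C,C',q}\|_B<\infty.\tag{4.5}$$
Extend $\gamma$ and each product $\gamma b$ periodically. The Fourier coefficients of $\gamma b$ have absolute sum at most $c\|b\|_B$, where $c=\sup_\omega\sum_{n\in\mathbb Z^s}|\hat\gamma(n-\omega)|<\infty$. For $\zeta\in X$, define $u(\zeta)$ modulo $\mathbb Z^s$ by $e(u_i)=\zeta(\theta_i)$. This substitution turns each $\gamma b$ into an element of $A$ of norm at most $c\|b\|_B$.

Let $F^C$ and $G^C$ be the parts of $F$ and $G$ with $t\in C$. Let $Q(\zeta)=|\Gamma_0|^{-1}\sum_{t\in\Gamma_0}\zeta(t)$, which is the characteristic function of $\Gamma_0^\perp$. Where $Q=1$, we have
$$f_C(qu(\zeta))=\zeta(-qt_C)F^C_q(\zeta),\qquad g_C(u(\zeta))=\zeta(-mt_C)G^C_m(\zeta).$$
Apply Lemma 3.3 to the functions $\zeta\mapsto\zeta(t)$, where $t$ runs over the jump points of $\phi$ and the blocks are the cosets. Since $\nu(F_q)\le q\,\nu(F)$, we obtain $R\in A$ with $R(\eta)\ne0$ and $\nu(RF^C_q)\le c'q$ for all $C$ and $q$.

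Set $E(\zeta)=R(\zeta)Q(\zeta)\gamma(u(\zeta))$. Then $E(\eta)\ne0$, because $\eta$ is trivial on $\Gamma$. Multiplying (4.5) by $RQ$ and using Proposition 3.2(i) and (iii) gives $EG^C_m\in I$ for each $C$. Hence $EG_m\in I$. Finally,
$$E_{1/m}\,G=(EG_m)_{1/m}\in I\qquad\text{and}\qquad E_{1/m}(\chi)=E(\eta)\ne0 .$$
So $\chi$ is not a common zero of the ideal. ∎

## 5 Comparison of perceptrons with periodic activation functions

### 5.1 The comparison theorem

**Theorem 5.1** *For any waves $\phi$ and $\psi$, the following are equivalent:*

*(i) $\mathcal V_d(\psi)\subseteq\mathcal V_d(\phi)$ for some $d$;*

*(ii) there is a constant $c$ such that $\|\cdot\|_{P_d(\phi)}\le c\,\|\cdot\|_{P_d(\psi)}$ for every $d$;*

*(iii) every divisible critical subgroup $\Gamma$ of $\phi$ balances $\psi$ and satisfies $D_\Gamma(\psi)\subseteq D_\Gamma(\phi)$.*

*When they hold, the best constant is $\|\psi\|_\phi$ in every dimension.*

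**Proof.** An inclusion in (i) is continuous by the closed graph theorem. By the definition of variation, the inequality in (ii) holds in dimension $d$ exactly when $\|h\|_{P_d(\phi)}\le c$ for all $h\in P_d(\psi)$. By Proposition 3.1, this means $\|\psi\|_\phi\le c$. Propositions 4.3 and 4.5 complete the proof. ∎

When (iii) holds, (2.1) shows that $\phi$-networks approximate the unit ball of $\mathcal V_d(\psi)$ within $\|\psi\|_\phi\|\phi\|_\infty n^{-1/2}$. When it fails, there is in every dimension a function in this ball that is not a limit of $\phi$-networks whose output weights have bounded absolute sum.

### 5.2 Cosine and square wave perceptrons

The two periodic activations considered in [13] are the extreme cases.

**Corollary 5.2** *For every wave $\phi$ and every $d$,*
$$\mathcal V_d(\cos)\subseteq\mathcal V_d(\phi)\subseteq\mathcal V_d(\xi).$$
*The first inclusion is an equality if and only if $\phi$ is continuous. The second is an equality if and only if no torsion-free subgroup of $\mathbb T$ balances $\phi$.*

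**Proof.** A continuous $\psi$ satisfies (J) for every $\phi$. The trivial group is divisible and critical for $\cos2\pi t$, and it balances only continuous waves. This proves the assertions about the first inclusion.

If no torsion-free subgroup balances a wave, then the wave has no critical subgroups, so its space contains all the others. This applies to $\xi$, because a subgroup balances $\xi$ exactly when it contains $1/2$. If a torsion-free subgroup balances $\phi$, then its divisible hull is critical for $\phi$ and does not balance $\xi$. ∎

In particular, $\mathcal V_d(\phi)=\mathcal V_d(\xi)$ whenever the jumps of $\phi$ have nonzero sum, as for the sawtooth. The same holds whenever $\phi$ is discontinuous and all its jump points are rational.

### 5.3 Pulse waves and other step functions

**Corollary 5.3** *Let $\theta,\tau\in(0,1)$. Then $\mathcal V_d(\rho_\theta)=\mathcal V_d(\xi)$ if and only if $\theta$ is rational. If $\theta$ is irrational, then*
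$$\mathcal V_d(\rho_\tau)\subseteq\mathcal V_d(\rho_\theta)\iff\tau\in\mathbb Z\theta+\mathbb Z .$$
*In particular, the spaces with irrational duty cycles in $(0,\frac12)$ are all distinct.*

**Proof.** A subgroup balances $\rho_\theta$ exactly when it contains $\theta$, so the first assertion follows from Corollary 5.2. For such a subgroup, $D_\Gamma(\rho_\theta)$ is spanned by $1\otimes\theta$. Hence $\tau\in\mathbb Z\theta+\mathbb Z$ implies (J).

Conversely, let $\theta$ be irrational. The images of $\mathbb Q\theta$ and $\mathbb Q(\theta+1)$ in $\mathbb T$ are divisible, torsion-free and contain $\theta$. By (J), both contain $\tau$. If $r\theta\equiv r'(\theta+1)$ modulo 1 with $r,r'$ rational, then $r=r'\in\mathbb Z$. So $\tau\in\mathbb Z\theta+\mathbb Z$. Inclusions in both directions force $\tau\equiv\pm\theta$. ∎

For pulses the Dehn invariants impose no further restriction. With three or more jumps they can decide the comparison.

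**Corollary 5.4** *Let $\phi$ be discontinuous. Suppose that its jumps sum to zero, that no nonempty proper subfamily of them does, and that the differences of its jump points generate a torsion-free group $\Lambda$. Let the jumps of $\psi$ sum to zero and lie in one coset of $\Lambda$. Then $\mathcal V_d(\psi)\subseteq\mathcal V_d(\phi)$ if and only if*
$$\sum_tJ_\psi(t)\otimes t\ \in\ \mathbb R\cdot\sum_tJ_\phi(t)\otimes t .$$

**Proof.** The subgroups that balance $\phi$ are those containing $\Lambda$. All of them, including $\mathbb T$, are critical and balance $\psi$. For each of them, $D_\Gamma(\psi)$ and $D_\Gamma(\phi)$ are spanned by the two displayed tensors. ∎

For example, let $\alpha,\beta\in(0,1)$ with $1,\alpha,\beta$ rationally independent. For $c>0$, the wave $\rho_\alpha+c\rho_\beta$ has Dehn invariant $-(1\otimes\alpha+c\otimes\beta)$. No two of these tensors are proportional. So none of the spaces $\mathcal V_d(\rho_\alpha+c\rho_\beta)$ contains another.

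Rule (C3) cannot be omitted from the criterion. For irrational $\theta\in(0,\frac12)$, let
$$\phi(t)=\rho_\theta(t)-\rho_\theta(t-\tfrac12),\qquad\psi(t)=\rho_\theta(t)-\rho_\theta(t-\theta).$$
A subgroup balances $\phi$ exactly when it contains $\theta$ or $1/2$. Every group obtained from (C1) and (C2) therefore contains $\theta$, and so balances $\psi$ with zero Dehn invariants. However, the chain $\mathbb Z\theta\subset\mathbb T\supset\mathbb Q/\mathbb Z$ shows that $\mathbb Q/\mathbb Z$ is critical, and this group does not balance $\psi$. Hence $\mathcal V_d(\psi)\not\subseteq\mathcal V_d(\phi)$.

## 6 Discussion

We have determined all inclusions among the variation spaces of perceptrons with piecewise $C^1$ periodic activations. The continuous waves share one space, and the discontinuous waves with rational jump points share another. Between these two lies a continuum of spaces, distinguished by rational relations among the jump points and by Dehn invariants. An arbitrarily small change of a duty cycle can change the space, which has no counterpart for monotone sigmoidals.

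These distinctions concern boundedness of the output weights, and we do not claim different exponents of approximation. Indeed, the $n$-th Fourier partial sum of any wave $\psi$ is within $\mathcal O(n^{-1/2})$ of $\psi$ in $\mathcal L_2([0,1])$, and its $\|\cdot\|_\phi$-norm is $\mathcal O(\log n)$ for every wave $\phi$. Our proof does not give the exact growth of the weights when (J) fails, or a numerical bound on $\|\psi\|_\phi$ when it holds. We also leave open the comparison of general periodic activations of bounded variation, which may have infinitely many jumps or a singular part. The finitely generated group $\Delta$ is then no longer available, and in the presence of a singular part the Wiener–Pitt phenomenon [4] obstructs the use of (W2).
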